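# Induction in Two Layers without Positional Encoding: A Square-Root Law for Width

Claude

*Autonomous unpublished manuscript*

## Abstract

An induction head completes the prompt $q\,o\dots q$ with $o$. The standard two-layer circuit relies on positional encoding, and Wang and Sato (2024) showed that a third layer can replace the encoding. We ask what happens when both are removed. Two layers still suffice, and two gradient steps find suitable associative memories. The price is width, which we determine up to a logarithmic factor. For random prompts with length and vocabulary size $T$, and numbers of $O(\log T)$ bits, width $O(\sqrt T)$ gives 99% accuracy. At width $o(\sqrt T/\log T)$, the accuracy of every model tends to zero, whatever its heads and feed-forward networks. A head that reliably attends to the correct token needs nearly linear width. Hence the narrowest models perform induction although none of their heads has the attention pattern of an induction head.

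## 1 Introduction

The induction head is a basic circuit for in-context learning (Elhage et al., 2021; Olsson et al., 2022). A first-layer *previous token head* tells each position which token precedes it. A second-layer head uses this to find and copy the successor of the current token. Bietti et al. (2023) described the weights as associative memories learned in three gradient steps.

Wang and Sato (2024) examined how this circuit depends on positional encoding. In their analysis, absolute encoding overlooks patterns late in the prompt, whereas relative encoding does not. Their Proposition 1 removes the encoding altogether by spending an extra layer on computing positions.

This leaves a question. **Which patterns must a two-layer transformer overlook if it has no positional encoding?** Its first layer sees the earlier tokens only as a multiset, so a previous token head is impossible. One might expect it to overlook almost everything. We show that a model of width $d$ can cover about $d^2$ positions, and no more.

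Our contributions are as follows.

- We construct an induction head in the two-layer architecture of Wang and Sato with the encoding deleted, and show that two gradient steps learn one.
- We prove that width $O(\sqrt T)$ suffices on length-$T$ prompts. We match this, up to a logarithmic factor, by an unconditional average-case lower bound.
- We show that two stronger requirements need nearly linear width: attending to the successor with a single head, and choosing the most frequent of several successors.

## 2 Related work

| Work | Layers | Positional encoding | Size for induction |
|---|---|---|---|
| Sanford et al. (2024a) | 1 | any | heads × width × precision $=\Omega(T)$ |
| Sanford et al. (2024b) | 2 | yes | width $O(1)$ |
| Wang and Sato (2024) | 3 | none | a construction exists |
| This paper | 2 | none | width $\tilde\Theta(\sqrt T)$ |

*Table 1: Widths are for vocabulary size $T$ and logarithmic precision. The first three rows concern worst-case prompts and the last concerns random prompts.*

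**In-context learning and induction heads.** Analyses of two-layer induction circuits, such as Edelman et al. (2024), Nichani et al. (2024) and Ekbote et al. (2025), give positional information to the first layer. Olsson et al. (2022) describe a variant without a previous token head, but it copies positional embeddings. Bietti et al. (2023) showed that uniform first-layer attention already gives a gradient signal to the second layer. Diffuse attention also causes the position dependence in Proposition 2 of Wang and Sato. We show that this diffuse part can carry the whole mechanism.

**Positional encoding.** Haviv et al. (2022) observed that causal models recover position without an encoding. Kazemnejad et al. (2023) gave a construction from a beginning-of-sequence token, which we use in Theorem 2. Yang et al. (2025) exploit the first layer's insensitivity to order to prove a depth hierarchy for fixed-precision models whose size does not grow with length. We adopt their convention of rounding only the result of attention.

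**Size lower bounds.** Sanford et al. (2024a) split an attention sum between two parties and reduce from the INDEX problem. Chen et al. (2024) prove polynomial bounds for multi-layer decoders on a composition task. A direct INDEX reduction fails for our task, because the first layer leaks the location of the trigger. We bound this leak in the spirit of round elimination (Miltersen et al., 1998). Our counting of sign patterns is related to the VC-dimension method of Kozachinskiy et al. (2025).

## 3 Preliminaries

The vocabulary is $[V]=\{1,\dots,V\}$. We write $\log$ for the base-two logarithm and $C$ for absolute constants.

### 3.1 Transformer architecture

**Definition 1.** A *$(d,p)$-transformer* is a two-layer causal model of the following form.

- Numbers lie in a set $\mathbb F\subset\mathbb R$ with $|\mathbb F|\le 2^p$. Rounding is a nondecreasing map $\mathbb R\to\mathbb F$.
- Tokens are embedded in $\mathbb F^d$, independently of position. A token $\langle bos\rangle$ may be placed at position $0$.
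- Each layer has softmax heads with linear query, key and value maps. The value dimensions sum to at most $d$. Heads are evaluated exactly and their outputs are rounded.
- An arbitrary position-wise map turns a layer's input and rounded head outputs into its output. This is a state $x^{(1)}_s\in\mathbb F^d$ in the first layer and a predicted token in the second.

The position-wise maps include residual connections, normalization and feed-forward networks of any size. On prompts of length $T$, we measure size by
$$S=d\,(p+\log T).$$
Attention sums are symmetric in their terms, which gives the following fact.

**Fact 1.** The state $x_s^{(1)}$ depends only on $z_s$ and the multiset $\{z_1,\dots,z_s\}$.

### 3.2 Associative memory

Section 4.1 uses the real-valued architecture of Wang and Sato, with no encoding and no $\langle bos\rangle$. We set $W_K^1=0$ and $W_Q^2=W_V^2=I$, so that
$$x_s^{(1)}=w_E(z_s)+\frac1s\sum_{i\le s}\Phi_1w_E(z_i),$$
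$$x_T^{(2)}=x_T^{(1)}+W_O^2\sum_{s\le T}\alpha_sx_s^{(1)},\qquad \alpha_s\propto\exp\big((W_K^2x_s^{(1)})^\top x_T^{(1)}\big).$$
The logits are $\xi_v=w_U(v)^\top\big(x_T^{(2)}+W_2\operatorname{ReLU}(W_1x_T^{(2)})\big)$. We take the $3V$ vectors $w_E(v),\Phi_1w_E(v),w_U(v)$ to be orthonormal.

As in their Definition 2, the feed-forward network stores positive bigram probabilities $\pi_b$. Row $u$ of $W_1$ is $w_E(u)^\top$, and column $u$ of $W_2$ is $\sum_v\ln\pi_b(v\mid u)\,w_U(v)$.

### 3.3 Bigram model with triggered transitions

A prompt is *triggered* if it ends in a token $q$ that also occurs earlier, and every earlier $q$ is followed by the same token $o\ne q$.

For $1\le t\le T-2$, define $\mathcal D_{T,t}$ as follows. Draw $q$ uniformly and set $z_t=z_T=q$. Draw the other tokens independently and uniformly from $[V]\setminus\{q\}$. The target is $o=z_{t+1}$.

Let $\mathcal D_T$ be the mixture over uniform $t$. This is the uniform setting in Appendix C of Wang and Sato, excluding the degenerate case $o=q$. We write $\operatorname{acc}(t)$ for a model's accuracy on $\mathcal D_{T,t}$.

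## 4 Theoretical results

All proofs are in the appendices.

### 4.1 Induction head without positional encoding

Let $n_s$ be the number of occurrences of $q$ in $z_{1:s}$. The running frequency $n_s/s$ rises at each $q$ and decays until the next one. If we exclude the occurrences of $q$ themselves, its maximum therefore falls on a successor of $q$.

**Proposition 1.** *For $\tau_2,\tau_3>0$, set*
$$W_K^2=\tau_2\sum_v w_E(v)\big(\Phi_1w_E(v)-w_E(v)\big)^\top,\qquad W_O^2=\tau_3\sum_vw_U(v)w_E(v)^\top .$$
*On every triggered prompt of length $T$, and for every $v$,*
$$\big|\xi_v-\ln\pi_b(v\mid q)-\tau_3\mathbf 1\{v=o\}\big|\le\tau_3\,T e^{-\tau_2/T^2}.$$

Memories of this form also arise in training. We follow Wang and Sato in removing the feed-forward network and letting second-layer queries and values read only the token embedding. They also remove the token embedding from the keys. We keep it, since it supplies the negative term in $W_K^2$.

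**Theorem 1.** *Let $V\ge6$ and $T\ge12$. Start from $W_O^2=W_K^2=0$. Take one population gradient step of cross-entropy on $\mathcal D_T$ for $W_O^2$ with rate $\eta_1$, and then one for $W_K^2$ with rate $\eta_2$.*

*For sufficiently small $\eta_1>0$, the learned score on any prompt is, up to a term independent of $s$,*
$$\eta_2\,c\,\Big(\frac{n_s}{s}-\kappa\mathbf 1\{z_s=q\}\Big),$$
*where $c>0$ and $\kappa>1/\ln T$ do not depend on $\eta_2$. For every $L$ and all sufficiently large $\eta_2$, the model predicts $o$ on every triggered prompt of length at most $L$ whose first $q$ is at a position $t\ge\ln T$.*

The third gradient step, which creates the previous token head, is not needed for these prompts.

### 4.2 Oversight of patterns

Proposition 1 uses width $3V$ to store the whole histogram. Much less is enough.

**Theorem 2.** *Let $1\le N\le T-2$ and $1/N\le\delta<1$. There is a $(d,p)$-transformer with*
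$$d\le22\sqrt{N/\delta},\qquad p=O(\log(TV)),$$
*such that $\operatorname{acc}(t)\ge1-\delta$ for every $t\le N$. It can be built with floating-point numbers and one head per layer, or with fixed-point numbers and several second-layer heads.*

The construction cuts the prompt into about $\sqrt N$ windows and hashes tokens into about $\sqrt N$ buckets. Within one window, the bucket of $q$ is enough to locate $q$. Every window returns a candidate pair, and the final map selects the pair that contains $q$.

Our main theorem shows that no other mechanism covers substantially more positions. For a second-layer head, let $\operatorname{att}(t)$ be the expected weight that position $T$ gives to position $t+1$ under $\mathcal D_{T,t}$. This is the analogue of the prefix-matching score used to detect induction heads (Olsson et al., 2022).

**Theorem 3.** *Let $3\le T\le V$ and $0<\varepsilon\le1$. Every $(d,p)$-transformer satisfies:*

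1. *$\operatorname{acc}(t)\ge\varepsilon$ for at most $CS^2/\varepsilon^4$ positions $t$. Its accuracy on $\mathcal D_T$ is at most $C(S^2/T)^{1/4}$.*
2. *For each second-layer head, $\operatorname{att}(t)\ge\varepsilon$ for at most $CS/\varepsilon^2$ positions $t$. The average of $\operatorname{att}(t)$ over $t$ is at most $C(S/T)^{1/2}$.*

Taking $N=T-2$ in Theorem 2 gives the square-root law.

**Corollary 1.** *Let $T\le V\le T^{O(1)}$, and let $p$ be a sufficiently large constant multiple of $\log T$. For each fixed $a\in(0,1)$, the least width achieving accuracy $a$ on $\mathcal D_T$ is*
$$\Omega(\sqrt T/\log T)\quad\text{and}\quad O(\sqrt T).$$
*At this width, every second-layer head gives the successor an average attention weight of $O(T^{-1/4}\sqrt{\log T})$.*

**Remark 1.** The proof of Theorem 3 allows second-layer scores and values to be arbitrary functions of the states and positions involved. Adding positional encoding to the second layer alone therefore does not help.

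### 4.3 Conflicting in-context knowledge

With relative encoding, Proposition 3 of Wang and Sato weights each successor of $q$ by its frequency in the prompt. Under uniform global knowledge, the most frequent successor wins.

The head of our Proposition 1 resolves conflicts by position instead. Given exactly two successors at $t_1<t_2$, it compares $1/t_1$ with $2/t_2$. The frequency rule is expensive even for a constant vocabulary, where copying needs only constant width.

**Proposition 2.** *Let $V\ge4$ and $T\ge9$. Suppose a $(d,p)$-transformer predicts the most frequent successor of $z_T$ on every length-$T$ prompt where that successor is unique. Then $S\ge\frac13\lfloor (T-1)/8\rfloor$.*

## 5 Conclusion

Two causal layers can perform induction without positional encoding. At logarithmic precision and with a large vocabulary, the number of positions they can cover is quadratic in their width, up to logarithmic factors. The number that one head can cover by attending to the successor is only linear. Between these two scales, a model can solve the task without exhibiting the usual attention pattern.

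## 6 Limitations

Corollary 1 leaves a logarithmic gap, and we do not claim that the powers of $\varepsilon$ in Theorem 3 are optimal. That theorem assumes $V\ge T$.

Theorem 2 concerns random prompts and uses the unrestricted position-wise maps of Definition 1. Its one-head version relies on the exponent range of floating-point numbers. Its fixed-point version uses heads whose query and key dimensions are of order $d$.

Theorem 1 concerns population gradients in a simplified wide model. We do not show that training finds the narrow construction, and we report no experiments.

## A Construction and learning of the associative memories

### A.1 Proof of Proposition 1

Call position $s$ a *successor* if $z_{s-1}=q$.

**Lemma 1.** *Suppose the first $q$ of a triggered prompt is at position $t$, and $\kappa\ge1/t$. Then every maximizer of $g_s=n_s/s-\kappa\mathbf 1\{z_s=q\}$ is a successor.*

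*Proof.* Let the prompt have length $T$, and let $s$ be a position that is not a successor. In each case we find a successor with a larger score.

- If $s<t$, then $g_s=0<g_{t+1}$.
- If $z_s=q$ and $s<T$, then $g_{s+1}-g_s=\kappa-\frac{n_s}{s(s+1)}>\kappa-\frac1s\ge0$.
- If $s>t$ and $z_s\ne q$, let $i<s$ be the latest successor. Then $n_i=n_s\ge1$, so $g_i>g_s$.
- If $s=T$, let $i<T$ be the last successor. Then $g_i-g_T=\frac{n_T-1}{i}-\frac{n_T}T+\kappa>\kappa-\frac1T\ge0$. ∎

By orthonormality, the scores in Proposition 1 are $\tau_2g_s$ with $\kappa=1$. The $g_s$ are fractions with denominators at most $T$, so distinct values differ by at least $T^{-2}$. By Lemma 1, non-successors receive total attention at most $Te^{-\tau_2/T^2}$. Every successor holds $o$, and
$$\xi_v=\ln\pi_b(v\mid q)+\tau_3\sum_s\alpha_s\mathbf 1\{z_s=v\}.$$
The bound follows. ∎

### A.2 Proof of Theorem 1

Use coordinates in the orthonormal families. Then $x_s^{(1)}=(e_{z_s},f_s)$, where $f_s$ is the frequency vector of $z_{1:s}$. Put $\nu=1/(V-1)$ and $\Pi=I-\mathbf 1\mathbf 1^\top/V$.

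The distribution $\mathcal D_T$ is invariant under relabeling tokens. A $V\times V$ matrix with this invariance, and with zero row sums or zero column sums, equals $\nu\Pi$ times its trace.

**Step 1: training of $W_O^2$.** Attention and predictions are initially uniform. The first step therefore gives $\eta_1\mathbb E[(e_o-\mathbf 1/V)f_T^\top]$, whose trace is
$$\eta_1\Big(\frac{1+(T-3)\nu}{T}-\frac1V\Big)=\eta_1\frac{V^2-4V+T}{TV(V-1)}>0 .$$
Thus $W_O^2=\gamma\Pi$, with $\gamma>0$ proportional to $\eta_1$.

**Step 2: training of $W_K^2$.** The prediction is now $\hat p=\operatorname{softmax}(\gamma f_T)$. Let a bar denote the average over positions. Differentiating the attention softmax at zero gives
$$W_K^2=\frac{\eta_2\gamma}{T}\,\mathbb E\Big[e_q\sum_s\big(\mathbf 1\{z_s=o\}-\hat p(z_s)\big)\big(x_s^{(1)}-\bar x^{(1)}\big)^\top\Big].$$
Both $V\times V$ blocks have zero row sums, so both are multiples of $\Pi$. Define
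$$\Gamma(y)=\mathbb E\sum_s\big(\mathbf 1\{z_s=o\}-\hat p(z_s)\big)(y_s-\bar y).$$
Let $A=\Gamma(y)$ for $y_s=n_s/s$, and let $B=-\Gamma(y)$ for $y_s=\mathbf 1\{z_s=q\}$. Taking traces shows that the learned score is
$$\frac{\eta_2\gamma\nu}{T}\Big(A\frac{n_s}s-B\,\mathbf 1\{z_s=q\}\Big)+\text{const}.$$

**Step 3: the coefficients.** Both $A$ and $B$ are continuous in $\gamma$. It suffices to prove $A>0$ and $B/A>1/\ln T$ at $\gamma=0$, where $\hat p$ is constant and drops out.

Given $t$, both sequences $y$ are deterministic. The probability that $z_s=o$ is $1$ at $s=t+1$, is $0$ at $s\in\{t,T\}$, and is $\nu$ elsewhere. Hence
$$\Gamma(y)=\mathbb E_t\big[(1-\nu)y_{t+1}-\nu y_t-\nu y_T-(1-3\nu)\bar y\big].$$
This gives $B=2\nu+2(1-3\nu)/T\ge2/T$.

For $A$, we have $y_t=1/t$, $y_{t+1}=1/(t+1)$, $y_T=2/T$ and $\bar y=\frac1T\sum_{s=t}^T\frac1s+\frac1{T^2}$. The identity $\sum_{t=1}^T\sum_{s=t}^T1/s=T$ gives $\mathbb E\bar y\le\frac1{T-2}+\frac1{T^2}$. For $T\ge12$,
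$$\frac2{T-2}<\mathbb E\frac1{t+1}\le\frac{\ln T}{T-2}.$$
Using $1/t\le2/(t+1)$ and $\nu\le1/5$, we obtain
$$A>(1-3\nu)\Big(\frac1{T-2}-\frac1{T^2}\Big)-\frac{2\nu}T\ge\frac{1-5\nu}T\ge0.$$
Also $A\le\ln T/(T-2)$, so $\kappa=B/A>1/\ln T$.

If $t\ge\ln T$, Lemma 1 applies, and the attention on token $o$ tends to one as $\eta_2\to\infty$. Since $\gamma>0$, the prediction is eventually $o$. There are finitely many prompts of length at most $L$, so one threshold for $\eta_2$ serves them all. ∎

## B Proof of Theorem 2

Set $\ell=\lceil\sqrt{\delta N}\rceil$, $H=\lceil N/\ell\rceil$ and $m=\lceil\ell/\delta\rceil$. For $j\in[H]$, define the window
$$I_j=\{(j-1)\ell+1,\dots,j\ell+1\}\cap[N+1].$$
Split it by parity into two nonempty *slots* $I_{j,0}$ and $I_{j,1}$. No window contains $T$. We count tokens by the bucket $h(v)=v\bmod m$, as in one row of a count-min sketch (Cormode and Muthukrishnan, 2005).

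**First layer.** The embedding contains a $\langle bos\rangle$ flag, the vector $e_{h(v)}$ and the integer $v$. The last two are zero for $\langle bos\rangle$. One uniform head returns $(1,c_s)/(s+1)$, where $c_s\in\mathbb Z^m$ lists the bucket counts of $z_{1:s}$. With $O(\log T)$ bits, the rounded output determines $s$ and $c_s$.

The position-wise map writes the integers
$$1,\quad s,\quad z_s,\quad z_s^2,\quad c_s,\quad e_{h(z_s)},\quad \big(\mathbf 1\{s\in I_{j,i}\}(1,z_s,z_s^2)\big)_{j,i}.$$
This uses width $2m+6H+4$. We have $H\le\sqrt{N/\delta}+1$, and $\delta\ge1/N$ gives $m\le2\sqrt{N/\delta}+1$. The width is therefore at most $22\sqrt{N/\delta}$.

**Second layer.** The quantity
$$a_s=(\ell+1)\,c_s(h(q))-s$$
is bilinear in the states at $T$ and $s$. Put $\lambda=\lceil\ln(1000TV^3)\rceil$ and $\Lambda=(\ell+2)T+1$. Any two values $a_s$ differ by at most $\Lambda-1$.

Let $\langle\cdot\rangle_{j,i}$ denote the average over $I_{j,i}$ with weights proportional to $e^{\lambda a_s}$. Either of the following designs computes every $\langle z\rangle_{j,i}$ and $\langle z^2\rangle_{j,i}$ within $1/(100V)$.

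- *Fixed point.* Use one head per slot, with score $\lambda(a_s+\Lambda\mathbf 1\{s\in I_{j,i}\})$ and value $(z_s,z_s^2)$. Positions outside the slot cause error at most $V^2(T+1)e^{-\lambda}\le1/(500V)$. Taking $O(\log(TV))$ bits makes the rounding error equally small.
- *Floating point.* Use one head with score $\lambda a_s$, whose value consists of the last $6H$ state coordinates. Dividing each output triple by its first entry gives the two averages. All outputs lie in $[e^{-\lambda\Lambda}/(T+1),V^2]$, so $O(\log(TV))$ exponent and mantissa bits suffice.

**Prediction.** The final map knows $q$, so it can estimate each $\langle(z-q)^2\rangle_{j,i}$ within $0.03$. It finds the largest $j$ having a slot $i$ with estimate below $1/2$. It outputs the integer nearest to the estimate of $\langle z\rangle_{j,1-i}$.

**Correctness.** Let $t\le N$ and $j=\lceil t/\ell\rceil$, so that $t,t+1\in I_j$. A uniform token other than $q$ lies in bucket $h(q)$ with probability at most $1/m$. Thus, with probability at least $1-\ell/m\ge1-\delta$, position $t$ is the only position of $I_j$ whose token lies in that bucket.

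On this event, $a_s$ decreases by one at each step from $t$ to the end of $I_j$. For $s\in I_j$ with $s<t$,
$$a_{t+1}-a_s=(\ell+1)-(t+1-s)\ge1 .$$
Hence $t$ and $t+1$ each receive weight at least $1-Te^{-\lambda}$ within their slots, and the slot of $t$ passes the test.

The other slot of $I_j$ and all slots of later windows contain no $q$. They have $\langle(z-q)^2\rangle\ge1$ and fail the test. The output is therefore $z_{t+1}$. ∎

## C Proofs of the lower bounds

### C.1 Supporting lemmas

Let $(X_M)_{M\in\mathcal M}$ be finitely many random variables with $\mathbb E\,2^{X_M}\le2^a$. By Jensen's inequality,
$$\mathbb E\max_MX_M\le\log\sum_M\mathbb E\,2^{X_M}\le\log|\mathcal M|+a.\tag{1}$$

The first lemma limits what the second layer can read from a set of positions.

**Lemma 2.** *Consider prompts $Z(j,u)$ of length $T\ge3$, where $j$ takes at most $T$ values. Let $P\subseteq[T-1]$. Suppose the first-layer states in $P$ depend only on $u$, those outside $P$ depend only on $j$, and the state at $T$ is constant. Then the vector of predictions*
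$$Y(u)=\big(\operatorname{prediction}(Z(j,u))\big)_j$$
*takes at most $2^{3S}$ values.*

*Proof.* The second-layer queries at $T$ are constant. Splitting the attention sums into $P$ and its complement, each output coordinate before rounding has the form
$$\frac{A(u)+A'(j)}{D(u)+D'(j)},$$
with positive denominator. Its rounded value is determined by comparisons with fewer than $2^p$ thresholds $\theta$. Each comparison is the sign of
$$A(u)-\theta D(u)+A'(j)-\theta D'(j).$$

The rounded values for all $j$ are thus determined by the position of $(A(u),D(u))$ in an arrangement of at most $L=T2^p$ lines. The arrangement has at most $2L^2+1\le L^3$ faces, counting vertices, edges and regions. There are at most $d$ coordinates, giving at most $L^{3d}=2^{3S}$ possibilities. These and the constant state at $T$ determine $Y(u)$. ∎

The second lemma says that a short description of a random partition cannot locate most of its items.

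**Lemma 3.** *Let $n=k\ell$. Let $\beta:[n]\to[k]$ be uniform among maps whose fibres all have size $\ell$, and let $i\in[n]$ be independent and uniform. Suppose $M(\beta)$ takes at most $2^m$ values. If $g(M,i,j)\in[0,1]$ and $\sum_jg(M,i,j)\le K$ for all $M$ and $i$, then*
$$\mathbb E\,g\big(M(\beta),i,\beta(i)\big)\le\frac{m+k\log(n+1)}n+\frac{2K}k .$$

*Proof.* The map $\beta$ is a uniform map $[n]\to[k]$ conditioned on having equal fibres. Equal fibres form the most likely of at most $(n+1)^k$ count vectors, so this event has probability at least $(n+1)^{-k}$.

For fixed $M$, let $X_M=\sum_ig(M,i,\beta(i))$. Since $2^g\le1+g$ on $[0,1]$, independence before conditioning gives
$$\mathbb E\,2^{X_M}\le(n+1)^k(1+K/k)^n .$$
Apply (1), use $\log(1+x)\le2x$, and divide by $n$. ∎

### C.2 Proof of Theorem 3

**Step 1: independent tokens.** Let $\mu_t$ draw $z_1,\dots,z_{T-1}$ independently and uniformly, and set $z_T=z_t$. Then $\mathcal D_{T,t}$ is $\mu_t$ conditioned on an event of probability $(1-1/V)^{T-2}\ge1/e$. A nonnegative quantity with mean at least $\varepsilon$ under $\mathcal D_{T,t}$ therefore has mean at least $\varepsilon/3$ under $\mu_t$.

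For part 1, call $t$ *good* if $\operatorname{acc}(t)\ge\varepsilon$. Set
$$r=\lceil48/\varepsilon\rceil,\qquad k=\lceil72S/\varepsilon\rceil,\qquad \ell=\lceil12r^2S/\varepsilon\rceil .$$
Suppose for contradiction that at least $(k+1)(\ell+r)$ positions are good. For $j\in[k]$, let $t_j$ be the good position of rank $j(\ell+r)$ in increasing order.

Define the *filler block* $\{t_j-\ell+1,\dots,t_j\}$ and the *probe block* $\{t_j+1,\dots,t_j+r\}$. These $2k$ blocks are disjoint subsets of $[T-1]$. In particular, $n=k\ell<T$.

**Step 2: sampling the prompt.** Draw the following tokens independently and uniformly, and call their collection $\omega$:

- items $v_1,\dots,v_n$;
- a tuple $R_j=(R_j[0],\dots,R_j[r-1])$ for each $j\in[k]$;
- a token for each position of $[T-1]$ outside the blocks.

Independently draw $\beta$ and $i$ as in Lemma 3, and put $J=\beta(i)$. Place the items indexed by $\beta^{-1}(j)$ in filler block $j$. Order them by index, except that item $i$ goes last in its block.

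Finally, draw independent uniform shifts $u_1,\dots,u_k\in\{0,\dots,r-1\}$. Fill probe block $j$ with the cyclic shift of $R_j$ that starts at $R_j[u_j]$. Set $z_T=v_i$.

Given $(\beta,i,u)$, the prompt has law $\mu_{t_J}$ and its target is $R_J[u_J]$. The model is therefore correct with probability at least $\varepsilon/3$.

Some $R_j$ contains a repeated token with probability at most $kr^2/(2V)\le r^2/(2\ell)\le\varepsilon/24$. From now on, fix an $\omega$ with no such repetition.

**Step 3: the first-layer states.** Fact 1 has three consequences.

1. States outside the probe blocks do not depend on $u$, because their prefixes contain each probe block entirely or not at all.
2. The state at $T$ depends only on $i$.
3. The states in probe block $j$ depend only on $\beta$ and $u_j$. They do not depend on $i$, because moving an item within a filler block preserves the block's multiset.

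Let $M(\beta)$ be the table of the states in all probe blocks under all $r$ shifts. It lists $kr^2$ states, so it takes at most $2^{kr^2dp}$ values.

**Step 4: one table and one query serve few blocks.** Let $g(M,i,j)$ be the largest success probability over $u$, among all $\beta$ with $M(\beta)=M$ and $\beta(i)=j$. Set it to zero if there is no such $\beta$.

Fix $M$ and $i$. For each feasible $j$, choose a maximizing $\beta_j$, and let $Z(j,u)$ be the prompt built from $(\beta_j,i,u)$. By Step 3, Lemma 2 applies with $P$ the union of the probe blocks. Hence the prediction vector $Y(u)$ takes at most $2^{3S}$ values.

For a fixed vector $y$, let $X_y$ count the feasible $j$ with $y_j=R_j[u_j]$. These events are independent and each has probability at most $1/r$. Thus $\mathbb E\,2^{X_y}\le(1+1/r)^k$, and (1) gives
$$\sum_jg(M,i,j)=\mathbb E\,X_{Y(u)}\le3S+\frac{2k}r .$$

**Step 5: the trigger is rarely in a served block.** Given $\omega$, the success probability is at most $\mathbb E\,g(M(\beta),i,\beta(i))$. By Lemma 3, this is at most
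$$\frac{r^2dp+\log T}{\ell}+\frac{6S}k+\frac4r\le\frac{r^2S}\ell+\frac{6S}k+\frac4r\le\frac\varepsilon4 .$$
Including the discarded values of $\omega$, the success probability is at most $7\varepsilon/24<\varepsilon/3$. This contradicts Step 2. The number of good positions is therefore less than $(k+1)(\ell+r)=O(S^2/\varepsilon^4)$.

**Step 6: a single head.** For part 2, call $t$ good if $\operatorname{att}(t)\ge\varepsilon$. Repeat Steps 1–3 with
$$r=1,\qquad k=\lceil24/\varepsilon\rceil,\qquad\ell=\lceil12S/\varepsilon\rceil .$$
If there are at least $(k+1)(\ell+1)$ good positions, the expected attention on $t_J+1$ is at least $\varepsilon/3$.

Let $g(M,i,j)$ be the head's weight on $t_j+1$ after renormalizing over the $k$ probe positions. By Step 3 it depends only on $M$, $i$ and $j$. It sums to one over $j$ and is at least the actual weight. Lemma 3 with $K=1$ bounds the expected attention by $S/\ell+2/k\le\varepsilon/6$, a contradiction. Hence there are $O(S/\varepsilon^2)$ good positions.

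**Step 7: averages.** The average accuracy is at most
$$\int_0^1\min\Big\{1,\frac{CS^2}{(T-2)\varepsilon^4}\Big\}\,d\varepsilon=O\big((S^2/T)^{1/4}\big).$$
Integrating $\min\{1,CS/((T-2)\varepsilon^2)\}$ in the same way bounds the average attention by $O((S/T)^{1/2})$. ∎

### C.3 Proof of Proposition 2

We adapt the INDEX reduction of Sanford et al. (2024a) by encoding both inputs as transpositions. Take four distinct tokens $q,\#,a,b$, and let $k=\lfloor(T-1)/8\rfloor$.

For $j\in[k]$ and $u\in\{a,b\}^k$, the prompt $Z(j,u)$ begins with $k$ blocks of length four. Block $i$ starts with $\#\,q$ if $i=j$, and with $q\,\#$ otherwise. It ends with the tokens $a$ and $b$, with $u_i$ first. Append $(q\,a\,q\,b)^k$, pad with $\#$ to length $T-1$, and end with $q$.

The token $u_j$ follows $q$ exactly $k+1$ times, and every other token follows it at most $k$ times. The prediction must therefore be $u_j$, so $Y(u)=u$ takes $2^k$ values.

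By Fact 1, Lemma 2 applies with $P$ consisting of the last two positions of each of the first $k$ blocks. It follows that $k\le3S$. ∎
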